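\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Greedy Optimality for Femto-caching under Rayleigh Fading with SNR Ratio at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Song, Song, and Choi on caching placement under independent Rayleigh fading. The theorem says that a greedy algorithm minimizes the average bit error rate (BER) when the helpers share an average signal-to-noise ratio (SNR) that is at least twice that of the base station. Our proof reads this condition as follows: the base station is no better than the worse of two helpers. With this observation, the result follows from pointwise comparisons, without any BER formula, density calculation, or induction. The argument covers every popularity distribution and every bounded nonincreasing error function, and it avoids an incorrect step in the arXiv version of the original proof. We also show that the factor two cannot be lowered, and that under the same condition a greedy algorithm is optimal for helpers that each store $M$ files.
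\end{abstract}

\section{Introduction}\label{sec_intro}
In a femto-caching network, helpers close to the users store popular files, and a base station (BS) delivers the others. When the links fade, a second copy of a file has value because the user can choose the better link. A placement must therefore weigh further copies of popular files against first copies of less popular ones.

This choice has been studied in several models. In \cite{femto}, delay minimization with distributed helpers was formulated, and a greedy placement was shown to achieve at least half of the optimal gain. A guarantee of the same kind was obtained in \cite{fog} for cooperative transmission over fading channels. The tradeoff between replicating and diversifying content was examined for randomly located helpers in \cite{chae} and for multi-cell edge caching in \cite{liutao}. For statistically identical helpers under Rayleigh fading, Song, Song, and Choi \cite[Theorem~1]{ssc} stated an exact result: greedy placement minimizes the average bit error rate (BER) whenever the ratio $\beta$ of the helpers' average signal-to-noise ratio (SNR) to that of the BS is at least two.\footnote{A journal version appeared as \cite{sscj}. We have not examined its proofs, and all our numbering and comments refer to \cite{ssc}.}

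The argument in \cite{ssc} has three parts. Closed-form BER expressions are used to compare the gains of the first two copies of a file. A second difference of order-statistic densities is used for the later copies; this part contains an error (see Remark~\ref{rem_gap}). Optimality is then deduced by induction on the number of helpers, through a contradiction involving an auxiliary reverse-greedy placement.

The general tools relevant to this problem are classical. Optimality of marginal allocation for separable convex costs goes back to \cite{gross,fox}, and we use its textbook explanation, that the algorithm collects the largest increments \cite{ik}. Diminishing returns for the expected minimum of a sample appear in \cite{stigler}, and their pointwise form is the submodularity of the facility location objective \cite{nwf}. These facts do not by themselves give the theorem, because the first copy of a file replaces the BS link, whereas later copies add a link. To our knowledge, the way we treat that first copy is new for this problem. The paper contributes the following.
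\begin{itemize}
\item We prove the theorem of \cite{ssc} in full from first principles. By the standard formula for a minimum of exponential variables, $\beta\ge2$ says that the BS is stochastically no better than the worse of two helpers. This reduces all comparisons between copies to one elementary identity. The complete proof consists of Appendices~\ref{app_lemma} and~\ref{app_thm}, and uses only that the error function is bounded and nonincreasing.
\item We record two by-products, neither of which is needed for that proof. For each $1<\beta<2$, the greedy algorithm fails for some number of helpers and some Zipf exponent. For $\beta\ge2$, a greedy algorithm is also exactly optimal when each helper stores $M$ files.
\end{itemize}

Sections~\ref{sec_model} and~\ref{sec_problem} recall the model and the optimization problem. Section~\ref{sec_opt} states the theorem, and Sections~\ref{sec_sharp} and~\ref{sec_multi} state the two by-products. Section~\ref{sec_concl} gives a summary, and the proofs follow in the appendices.

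\section{System Model}\label{sec_model}
We adopt the model of \cite{ssc}. A user can reach a BS and $N$ helpers, each of which holds one of $F>N$ files. File $i$ is requested with probability $q_i$, where $q_1\ge\cdots\ge q_F$. A cached file is sent by the helper with the highest instantaneous SNR among those that hold it. An uncached file is sent by the BS.

All links undergo independent Rayleigh fading. Thus the helper SNRs are independent exponential variables with a common mean $\bar\rho>0$, and the BS has an exponential SNR $\nu$ with mean $\bar\nu>0$. We write $\beta=\bar\rho/\bar\nu$.

A link with SNR $x$ has BER $h(x)$, where $h$ is bounded and nonincreasing. The setting of \cite{ssc} is the special case
\begin{align}
h(x)=Q\big(\sqrt{2x}\big),\qquad q_i=\frac{i^{-\gamma}}{\sum_{k=1}^F k^{-\gamma}}, \label{eq_special}
\end{align}
where $Q$ is the standard Gaussian tail function and $\gamma\ge0$ is the Zipf exponent. We assume \eqref{eq_special} only in Proposition~\ref{prop_sharp}.

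\section{Problem Formulation}\label{sec_problem}
Let $\rho_0,\rho_1,\ldots$ be independent exponential variables with mean $\bar\rho$, and let $X_k=h(\rho_k)$ be the corresponding instantaneous BERs. The strongest link has the lowest BER, so a file held by $n$ helpers has average BER
\begin{align}
p_e(n)=\begin{cases}\E\,[h(\nu)], & n=0,\\ \E\,[\min(X_1,\ldots,X_n)], & n\ge1.\end{cases}
\end{align}
A placement is a vector $\mathbf n=[n_1,\ldots,n_F]$ of nonnegative integers, where $n_i$ counts the helpers holding file $i$. The problem is
\begin{align}
\textbf{P}:\quad \min_{\mathbf n}\ \bar p_e(\mathbf n)=\sum_{i=1}^F q_i\,p_e(n_i)\qquad\text{subject to}\quad \sum_{i=1}^F n_i=N .
\end{align}

\section{Optimal Caching Placement}\label{sec_opt}
Let $\Delta p_e(n)=p_e(n)-p_e(n+1)$. Giving file $k$ one more copy lowers the objective by $q_k\Delta p_e(n_k)$. Algorithm~\ref{alg}, taken from \cite{ssc}, always adds a copy for which this gain is largest.

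\begin{algorithm}[ht]
\caption{Greedy placement \cite{ssc}}\label{alg}
\begin{algorithmic}[1]
\State $\mathbf n\gets[1,0,\ldots,0]$
\For{$m=1,\ldots,N-1$}
\State choose any $k$ that maximizes $q_k\Delta p_e(n_k)$
\State $n_k\gets n_k+1$
\EndFor
\State \textbf{return} $\mathbf n$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Diminishing Gains]\label{lem}
If $\beta\ge2$, then $\Delta p_e(0)\ge\Delta p_e(1)\ge\Delta p_e(2)\ge\cdots\ge0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_lemma}.
\end{IEEEproof}

\begin{theorem}[Optimality of Greedy Placement]\label{thm}
If $\beta\ge2$, then the output of Algorithm~\ref{alg} solves \textbf{P} for every $N\ge1$, however ties are broken.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_thm}.
\end{IEEEproof}

With the choice \eqref{eq_special}, this is \cite[Theorem~1]{ssc}. Other choices of $h$ give the same conclusion for other modulations, and the indicator function of $[0,x_0)$ gives it for the outage probability.

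\begin{remark}\label{rem_gap}
The counterpart of Lemma~\ref{lem} in \cite{ssc} rests on the claim (A.7) there that $f_n-2f_{n+1}+f_{n+2}$ is positive everywhere, where $f_n$ is the density of $\max(\rho_1,\ldots,\rho_n)$. This function integrates to $1-2+1=0$, so the claim cannot hold. With $t=e^{-x/\bar\rho}$, the bracket in (A.9) of \cite{ssc} equals $(n+2)t^2-2t$, and the term $-2t$ is missing from (A.10). That lemma is also stated with strict inequalities, although $\Delta p_e(0)=\Delta p_e(1)$ at $\beta=2$. The weak inequalities suffice, and the theorem of \cite{ssc} is correct as stated.
\end{remark}

\section{Sharpness of the SNR Condition}\label{sec_sharp}
For $\beta<2$, the BS is better than the worse of two helpers, and the second copy of a file can be worth more than the first. An algorithm that looks only one copy ahead can miss this.

\begin{proposition}[Failure of Greedy Placement for $1<\beta<2$]\label{prop_sharp}
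Assume \eqref{eq_special}. For every $\bar\rho>0$ and $1<\beta<2$, there exist $N$ and $\gamma>0$ such that, for all $F>N$, the output of Algorithm~\ref{alg} does not solve \textbf{P}.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app_sharp}.
\end{IEEEproof}

\section{Helpers with Multiple Files}\label{sec_multi}
Suppose now that each helper can hold up to $M\le F$ distinct files, with the same objective $\bar p_e$. For this case, \cite[Section~VI]{ssc} gives an $M$-round procedure and describes it as suboptimal. As is usual for marginal allocation with upper bounds \cite{ik,fg}, the proof of Theorem~\ref{thm} extends to give an exact solution.

\begin{corollary}\label{cor}
Let $\beta\ge2$. Starting from $\mathbf n=\mathbf 0$, perform $NM$ greedy steps, each restricted to the files with $n_k<N$. The resulting copies can be stored with $M$ distinct files per helper, and they minimize the average BER.
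\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app_cor}.
\end{IEEEproof}

\section{Conclusion}\label{sec_concl}
Under independent Rayleigh fading with $\beta\ge2$, greedy placement is optimal for two reasons. An extra helper is worth less when it competes with more helpers, and the BS is no better than the worse of two helpers. Together these make the gains of successive copies nonincreasing, so the algorithm collects the $N$ largest gains. The second reason also explains the threshold two, which cannot be lowered.

\appendices
\section{Proof of Lemma \ref{lem}}\label{app_lemma}
Write $a^+=\max(a,0)$. For $n\ge1$, adding a helper with BER $X_0$ to helpers with BERs $X_1,\ldots,X_n$ gives
\begin{align}
\Delta p_e(n)=\E\big[\big(\min(X_1,\ldots,X_n)-X_0\big)^+\big]. \label{eq_gain}
\end{align}
The quantity inside the expectation is nonnegative and nonincreasing in $n$. Hence $\Delta p_e(1)\ge\Delta p_e(2)\ge\cdots\ge0$.

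Since $\Pr[\min(\rho_0,\rho_1)>x]=e^{-2x/\bar\rho}$, the variable $\min(\rho_0,\rho_1)$ has the same law as $\beta\nu/2$. As $\beta\nu/2\ge\nu$ and $h$ is nonincreasing,
\begin{align}
p_e(0)=\E\,[h(\nu)]\ \ge\ \E\,[h(\beta\nu/2)]=\E\,[\max(X_0,X_1)]. \label{eq_worse}
\end{align}
Subtracting $p_e(1)=\E[X_0]$ gives $\Delta p_e(0)\ge\E[(X_1-X_0)^+]=\Delta p_e(1)$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm}}\label{app_thm}
For $j\ge0$, let the pair $(i,j)$ stand for the $(j+1)$th copy of file $i$, and give it the weight $q_i\Delta p_e(j)$. By telescoping,
\begin{align}
\bar p_e(\mathbf n)=p_e(0)-\sum_{i=1}^F\ \sum_{0\le j<n_i}q_i\,\Delta p_e(j), \label{eq_tele}
\end{align}
so the BER of any feasible placement is $p_e(0)$ minus the total weight of its $N$ distinct pairs. It therefore suffices to show that each of the $N$ pairs picked by the algorithm weighs at least as much as each pair that it never picks.

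The initialization is itself a greedy step from $\mathbf n=\mathbf 0$, because $q_1$ is largest and $\Delta p_e(0)\ge0$. If $(k,l)$ is never picked, then $n_k\le l$ throughout the run. By the greedy rule and Lemma~\ref{lem}, every step then picks a pair of weight at least $q_k\Delta p_e(n_k)\ge q_k\Delta p_e(l)$, as required. \hfill\IEEEQED

\section{Proof of Proposition \ref{prop_sharp}}\label{app_sharp}
Here $h$ is strictly decreasing. Since $\beta>1$, we have $p_e(1)=\E[h(\beta\nu)]<p_e(0)$. Since $\beta<2$, the inequality in \eqref{eq_worse} is strictly reversed. Thus $0<\Delta p_e(0)<\Delta p_e(1)$.

Identity \eqref{eq_gain} holds for every $\beta$, so the gains $\Delta p_e(r)$ with $r\ge1$ are nonincreasing. They are positive because $X_0<\min(X_1,\ldots,X_r)$ with probability $1/(r+1)$, and their sum is at most $p_e(1)$. We can therefore fix $r\ge1$ with $0<\Delta p_e(r)<\Delta p_e(0)$. As $q_1/q_2=2^\gamma$ for every $F$, we can then choose $\gamma>0$ such that
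\begin{align}
q_2\,\Delta p_e(0)\ <\ q_1\,\Delta p_e(r)\ <\ \frac{q_2}{2}\big(\Delta p_e(0)+\Delta p_e(1)\big). \label{eq_choice}
\end{align}

Let $N=r+2$. By the first inequality in \eqref{eq_choice}, the algorithm gives its first $r+1$ copies to file~1. Its last step gains $\max\{q_1\Delta p_e(r+1),\,q_2\Delta p_e(0)\}\le q_1\Delta p_e(r)$. Its output thus improves on $[r,0,\ldots,0]$ by at most $2q_1\Delta p_e(r)$. The feasible placement $[r,2,0,\ldots,0]$ improves on the same vector by $q_2(\Delta p_e(0)+\Delta p_e(1))$, which is strictly more by the second inequality in \eqref{eq_choice}. \hfill\IEEEQED

\section{Proof of Corollary \ref{cor}}\label{app_cor}
Keep only the $NF\ge NM$ pairs $(i,j)$ with $j<N$. Any assignment of files to the helpers uses at most $NM$ of them in \eqref{eq_tele}, and all weights are nonnegative. If such a pair $(k,l)$ is never picked, then $n_k\le l<N$ throughout, so file $k$ is always eligible. As in Appendix~\ref{app_thm}, the algorithm therefore picks $NM$ heaviest pairs, and no assignment has a lower BER.

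To store the chosen copies, list them file by file and deal them to the $N$ helpers in cyclic order. Each helper receives $M$ copies. The copies of one file occupy at most $N$ consecutive positions in the list, so they reach different helpers. \hfill\IEEEQED

\end{document}
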